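# A Sharp Sampling Threshold for the Stochastic Adaptive BFGS Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Gao and Goldfarb proved that their stochastic adaptive BFGS method (SA-BFGS) converges R-superlinearly, at an unspecified rate, when the sample sizes $m_k$ grow faster than geometrically. We obtain the rate for the same algorithm under weaker assumptions. First, SA-BFGS converges $n$-step quadratically up to the sampling error, which gives its exact R-factor. Second, with nondegenerate noise and $m_k=\lceil e^{ak^2}\rceil$, a single step minimizes each new empirical objective to within $o(m_k^{-1/2})$, provided that $a>0$ is below a Lyapunov exponent $\Lambda$ of a product of random projections. The last iterate is then asymptotically efficient, and $N$ samples are processed in $O(\sqrt{\log N})$ iterations. The threshold $\Lambda$ cannot be increased.

## 1. Introduction

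This paper studies the problem
$$\min_{x\in\mathbb R^n}F(x)=\mathbb E_\xi f(x,\xi),\tag{1}$$
where the law of $\xi$ can only be sampled. At iteration $k$, the SA-BFGS method (Zhou et al., 2017) forms the average $F_k$ of $m_k$ fresh samples of $f(\cdot,\xi)$. It then takes one BFGS step on $F_k$, with a closed-form step size. The main result of that paper, its Theorem 5.3, is almost sure R-superlinear convergence when $m_k^{1/k}\to\infty$. The iterates are assumed to remain in a compact set, no rate is given, and the authors ask whether the condition on $m_k$ can be weakened.

The deterministic theory is more precise. BFGS with exact line search converges $n$-step quadratically, a result that goes back to Burmeister (1973). Explicit global rates $e^{-\Omega(k\log k)}$ are known under self-concordance, with line search (Jin & Mokhtari, 2025) and with the adaptive step (Yu et al., 2025). Faster explicit rates are obtained by updating the matrix along random or optimized directions in place of the steps (Kovalev et al., 2020; Lin et al., 2022; Kumada et al., 2026).

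For growing samples, Jalilzadeh et al. (2018) prove almost sure convergence when $\sum m_k^{-1}<\infty$, for quasi-Newton matrices with uniformly bounded spectra. Bollapragada et al. (2019) prove superlinear convergence of subsampled Newton methods under a moment condition on the iterates. Lei & Shanbhag (2020) prove central limit theorems for first-order methods with geometrically growing samples. Closest in spirit to our work is AdaQN (Jin & Mokhtari, 2021). Given an accurate initial point and Hessian, it doubles the sample every three BFGS steps, and reaches the statistical accuracy of $N$ samples in $O(\log N)$ iterations.

We ask how fast the samples can grow before one BFGS step per sample ceases to suffice. For SA-BFGS, with arbitrary initialization and no boundedness assumption, we prove the following.

1. The method converges $n$-step quadratically up to the sampling error. If the gradient is noisy at the solution and $\sum m_k^{-1}<\infty$, then $m_k^{1/k}\to\infty$ is necessary as well as sufficient for R-superlinear convergence.
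2. With nondegenerate noise and $m_k=\lceil e^{ak^2}\rceil$, $0<a<\Lambda$, the iterate $x_{k+1}$ is almost surely within $o(m_k^{-1/2})$ of the minimizer of $F_k$. It has the same limit law as the empirical risk minimizer of all the samples drawn.
3. For $a>\Lambda$, this almost sure approximation fails even on quadratics.

The limit law in the second result is optimal (Duchi & Ruan, 2021). Averaged SGD also attains it (Polyak & Juditsky, 1992), and Streaming SVRG attains the corresponding risk (Frostig et al., 2015). What is new is that SA-BFGS attains it at a superlinear rate per iteration, without forming a Hessian, and that the admissible growth has an exact threshold.

Section 2 lists the assumptions. Sections 3 and 4 collect the probabilistic and deterministic tools. Section 5 states the theorems and outlines their proofs, Section 6 gives examples, and Section 7 discusses what remains open. Complete proofs are in the supplementary material after the references.

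## 2. Assumptions and Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The minimizers of $F$ and $F_k$ are $x^*$ and $x_k^*$. Put
$$g_k=\nabla F_k(x_k),\quad G_k=\nabla^2F_k(x_k),\quad G=\nabla^2F(x^*),\quad \Sigma=\operatorname{Cov}\nabla f(x^*,\xi).$$
The inverse Hessian approximation is $H_k=B_k^{-1}$. The sizes $m_k$ are deterministic, and $N_k=m_0+\dots+m_k$. The samples of iterations $0,\dots,k$ generate the $\sigma$-field $\mathcal F_k$. For $v\ne0$ let $\Pi(v)=I-vv^T/|v|^2$, and let $\Pi(0)=I$.

**Assumptions:**

1. Each $f(\cdot,\xi)$ is $C^2$, and $\ell I\preceq\nabla^2f(x,\xi)\preceq LI$ for constants $0<\ell\le L$.
2. Every possible $F_k$ is standard self-concordant.
3. $\mathbb E|f(x,\xi)|$ and $\mathbb E|\nabla f(x,\xi)|^2$ are finite for one, and hence every, $x$.

These hold throughout. The first two are those of Zhou et al. (2017). The third replaces their bounds on the iterates, values and gradients. Their remaining assumption, a Lipschitz Hessian, follows from the first two (see Section 4).

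## 3. Stochastic Framework

Both $|\nabla F_k(x^*)|^2$ and $\|\nabla^2F_k(x^*)-G\|^2$ have expectation $O(1/m_k)$. They are therefore almost surely summable when $\sum m_k^{-1}<\infty$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely
$$|\nabla F_k(x^*)|+\|\nabla^2F_k(x^*)-G\|=O(k/\sqrt{m_k}).\tag{2}$$

Let $\Xi=G^{-1/2}\Sigma G^{-1/2}$, and suppose that $\Sigma\succ0$. Take independent $Z_i\sim N(0,\Xi)$ and put $Q_T=\Pi(Z_T)\cdots\Pi(Z_1)$. The sequence $-\mathbb E\log\|Q_T\|^2$ is superadditive, so we may define
$$\Lambda=\lim_{T\to\infty}-\frac1T\,\mathbb E\log\|Q_T\|^2=\sup_T-\frac1T\,\mathbb E\log\|Q_T\|^2.\tag{3}$$
For $n=1$ we have $\Lambda=\infty$.

**Lemma 3.1.** *Let $n\ge2$. Then $\frac2\pi\lambda_{\min}(\Xi)/\operatorname{tr}\Xi\le\Lambda<\infty$. If $\Sigma$ is a multiple of $G$, then $\Lambda=\Psi(\frac n2)-\Psi(\frac{n-1}2)$, where $\Psi$ is the digamma function.*

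*Proof.* Call the claimed lower bound $\mu$. For a unit vector $v$, Cauchy–Schwarz gives
$$\mathbb E\frac{(v^TZ_1)^2}{|Z_1|^2}\ge\frac{(\mathbb E|v^TZ_1|)^2}{\operatorname{tr}\Xi}\ge\mu,$$
an estimate found in (Gower & Richtárik, 2015). Hence $\mathbb E\|Q_T\|^2\le n(1-\mu)^T$, and Jensen's inequality gives $\Lambda\ge\mu$.

If $\Xi$ is a multiple of $I$, then $|Q_Tv|^2$ is a product of $T$ independent $\mathrm{Beta}(\frac{n-1}2,\frac12)$ variables. The formula follows from the $L^1$ law of large numbers, applied to the $n$ coordinate vectors $v$. In general $Z_1/|Z_1|$ has a bounded density, so $-\mathbb E\log|\Pi(Z_1)v|$ is bounded over unit $v$, and $\Lambda<\infty$. □

We also use a standard consequence of Lévy's zero–one law.

**Lemma 3.2.** *Let $\mathcal A_k\in\mathcal F_{k-1}$. Let $\mathcal B_k\in\mathcal F_\infty$ be independent of $\mathcal F_{k-1}$, with $\liminf\mathbb P(\mathcal B_k)>0$. Almost surely, if $\mathcal A_k$ occurs infinitely often, so does $\mathcal A_k\cap\mathcal B_k$.*

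*Proof.* Fix $K$ and let $U=\bigcup_{j\ge K}(\mathcal A_j\cap\mathcal B_j)$. For some $c>0$ and all large $k$, $\mathbb P(U\mid\mathcal F_{k-1})\ge c\mathbf 1_{\mathcal A_k}$. The left side tends to $\mathbf 1_U$ almost surely. □

## 4. Self-Concordant Functions and Adaptive Methods

Assumption 2 means that $|\nabla^3F_k(x)[h,h,h]|\le2(h^T\nabla^2F_k(x)h)^{3/2}$. Together with Assumption 1, this bounds the third derivative. So the Hessians of all $F_k$, and of $F=\mathbb EF_k$, have a common Lipschitz constant.

The *adaptive step* from $x_k$ along a descent direction $d$ is $s=\frac{\alpha}{1+\alpha\delta}d$, where $\delta^2=d^TG_kd$ and $\alpha=-g_k^Td/\delta^2$. Put $\eta=\alpha\delta$.

**Theorem 4.1** (Lemma 4.1, Gao & Goldfarb, 2016). *If $d=-Hg_k$ with $H\succ0$, then $F_k(x_k+s)\le F_k(x_k)-\eta+\log(1+\eta)$.*

Let $u=d/|d|$, and let $\theta$ be the angle between $d$ and $-g_k$. Direct substitution gives
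$$s=-\frac{u^Tg_k}{(1+\eta)\,u^TG_ku}\,u,\qquad \frac{|g_k|\cos\theta}{\sqrt L}\le\eta\le\frac{|g_k|}{\sqrt\ell}.\tag{4}$$
Since $\eta-\log(1+\eta)\ge\eta^2/(2+2\eta)$, we also have
$$\ell|s|^2\le\frac{\eta^2}{(1+\eta)^2}\le\frac{\eta^2}{1+\eta},\qquad F_k(x_k+s)\le F_k(x_k)-\frac{\eta^2}{2(1+\eta)}.\tag{5}$$
In particular, $|s|\le\min\{\ell^{-1/2},|g_k|/\ell\}$.

## 5. Stochastic Adaptive BFGS

**Algorithm 1** SA-BFGS (Zhou et al., 2017)

**Input:** $x_0$, $H_0\succ0$, $\{m_k\}$, $\beta\in(0,1)$. For $k=0,1,2,\dots$:

1. Draw $m_k$ new samples and form $F_k$. If $g_k=0$, keep $x_k$ and $H_k$ and go to the next iteration (a *null step*).
2. Let $s_k$ be the adaptive step along $-H_kg_k$.
3. If $\nabla F_k(x_k+s_k)^Ts_k<\beta g_k^Ts_k$, replace $s_k$ by the adaptive step along $-g_k$ and keep $H_k$ (a *fallback step*).
4. Otherwise put $y_k=\nabla F_k(x_k+s_k)-g_k$ and
$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.$$
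5. Set $x_{k+1}=x_k+s_k$.

The original listing prints the fallback direction as $g_k$, which we read as $-g_k$. All our results also hold when the Wolfe test in line 3 is omitted.

### 5.1. General Sample Sizes

**Theorem 5.1.** *Suppose that $\sum m_k^{-1}<\infty$. Almost surely, $x_k\to x^*$, and there is a finite random $C$ such that, for all large $k$,*
$$|x_{k+n}-x^*|\le C\Big(|x_k-x^*|^2+\max_{k\le j<k+n}\big\{|\nabla F_j(x^*)|+\|\nabla^2F_j(x^*)-G\|^2\big\}\Big).$$

**Corollary 5.2.** *Under the same hypothesis, the following hold almost surely.*

*(a) If $\Sigma\ne0$, then $\limsup|x_k-x^*|^{1/k}=\limsup m_k^{-1/(2k)}$. If $\Sigma=0$, the left side is zero.*

*(b) If $m_k^{1/k}\to\infty$, and $m_k\le m_{k+1}$ and $m_{k+n}\le m_k^p$ for some $p<2$ and all large $k$, then $|x_{k+n}-x^*|=O(k/\sqrt{m_k})$.*

Part (a) contains Theorem 5.3 of Zhou et al. (2017). The proofs are in Sections A and B. They bound $H_k$ with the potential of Byrd & Nocedal (1989), and then carry the sampling error through the classical conjugacy argument.

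### 5.2. The Sampling Threshold

Define
$$a_k=\frac12\log\frac{m_{k+1}m_{k-1}}{m_k^2},\qquad R_k=\sqrt{m_k}\,|x_{k+1}-x_k^*|.$$
If $m_k=\lceil e^{ak^2}\rceil$, then $a_k\to a$. The variable $R_k$ is the optimization error left after one step, in units of the statistical error. Our main result is the following.

**Theorem 5.3.** *Suppose that $m_k/m_{k-1}\to\infty$ and $\bar a=\limsup a_k<\infty$.*

*(a) Almost surely, $\limsup\frac1k\sum_{j\le k}\log(1+R_j)<\infty$.*

*(b) If $\Sigma\succ0$ and $\bar a<\Lambda$, then almost surely*
$$\limsup\frac{\log\|H_k-G^{-1}\|}{k}\le-\Lambda,\qquad\limsup\frac{\log R_k}{k}\le\bar a-\Lambda<0.$$
*Consequently, $\sqrt{N_k}\,(x_{k+1}-x^*)$ converges in distribution to $N(0,G^{-1}\Sigma G^{-1})$.*

Part (b) says that each iterate behaves like a one-step estimator in the sense of Le Cam (see van der Vaart, 1998, §5.7). The next theorem shows that $\Lambda$ cannot be increased for any pair $(G,\Sigma)$.

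**Theorem 5.4.** *Let $n\ge2$ and $G,\Sigma\succ0$. Let $f(x,\xi)=\frac12x^TGx-\xi^Tx$ with $\xi\sim N(0,\Sigma)$. Suppose that $H_0\ne G^{-1}$ and $\liminf a_k>\Lambda$. Then, for Lebesgue-almost every $x_0$, almost surely*
$$\liminf\frac1k\sum_{j\le k}\log(1+R_j)>0.$$

The proofs are in Sections C and D, and we outline them here. Take $G=I$. The BFGS update then essentially multiplies $H_k-I$ on both sides by $\Pi(s_k)$, an identity that underlies randomized quasi-Newton methods (Gower & Richtárik, 2017). When $R_{k-1}$ is small, the step $s_k$ removes the sampling error of the previous iteration, so its direction is nearly that of a Gaussian vector. Hence $\|H_k-I\|$ decays like $e^{-\Lambda k}$. This keeps $R_k$ small as long as $\sqrt{m_k/m_{k-1}}$ grows at a lower exponential rate than $e^{\Lambda k}$.

The main difficulty is to show that the method enters this regime, since the directions need not be random while $R_k$ is large. A determinant identity limits how often $R_k$ can be large, which gives part (a). From this we show that the method returns infinitely often to a bounded set of rescaled states. Each return gives a fixed positive probability of entering the regime permanently.

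## 6. Examples

The table applies the theorems to several schedules, with $\Sigma\succ0$ and sizes rounded up.

| $m_k$ | Conclusion |
|---|---|
| $k^p$, $p>1$ | convergent, but not R-linearly |
| $c^k$, $c>1$ | R-linear, with factor exactly $c^{-1/2}$ |
| $k!$, or $e^{ak^2}$ with $0<a<\Lambda$ | superlinear and efficient, with $R_k\to0$ |
| $e^{ak^2}$, $a>\Lambda$ | $\log(1+R_k)$ bounded on average, but $R_k\not\to0$ in Theorem 5.4 |
| $\exp(c^k)$, $1<c<2^{1/n}$ | R-order at least $c$ |

In a regular, correctly specified likelihood model, $\Sigma=G$. Lemma 3.1 then gives $\Lambda\sim1/n$ for large $n$, whatever the condition number. Taking $a=\Lambda/2$, the method processes $N$ samples efficiently in $O(\sqrt{n\log N})$ iterations as $N\to\infty$. For $n=2$ we have $\Lambda=\log4$, so the critical schedule is $m_k=4^{k^2}$.

## 7. Discussion

The gradient noise limits the accuracy of SA-BFGS, but it also supplies the random directions from which the method learns the Hessian. The threshold $\Lambda$ is the rate of this learning. Several questions are left open.

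1. Like the theorem they improve, our results are asymptotic and involve random constants. How long does it take to enter the regime of Theorem 5.3(b)?
2. Theorem 5.4 excludes $R_k\to0$ almost surely and, by Fatou's lemma, in every $L^p$. It does not exclude convergence in probability. What is the limit law above the threshold, and what happens at $a=\Lambda$?
3. What replaces Theorem 5.3(b) when $\Sigma$ is singular, or when the memory is limited?

---

# Supplementary Material

We make the change of variables $x\mapsto G^{1/2}(x-x^*)$. It preserves the assumptions, with new $\ell$ and $L$, and changes $R_k$ by a bounded factor. The algorithm is invariant, except that the fallback direction becomes $-Gg_k$, whose angle with $-g_k$ is bounded away from $\pi/2$. From now on $x^*=0$, $\nabla^2F(0)=I$, and the gradient covariance at $0$ is $\Xi$. Put
$$z_k=-\nabla F_k(0),\quad\Delta_k=\|\nabla^2F_k(0)-I\|,\quad E_k=H_k-I,\quad u_k=-\frac{H_kg_k}{|H_kg_k|},\quad P_k=\Pi(u_k).$$
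The quantities $\eta_k$ and $\theta_k$ refer to the step actually taken. At a null step we set $u_k=0$ and $\eta_k=\theta_k=0$. Unless stated otherwise, constants in pathwise estimates may be random, but do not depend on $k$.

## A. Global Convergence

**Lemma A.1.** *If $\sum m_k^{-1}<\infty$, then almost surely:*

*(i) $\sum|x_k|^2<\infty$;*

*(ii) there are finitely many fallback steps;*

*(iii) $H_k$ and $B_k$ are bounded;*

*(iv) $|E_kg_k|=o(|g_k|)$.*

*Proof.* **Descent.** Let $\Phi_k=F(x_k)-F(0)$ and $\nu_k=|g_k-\nabla F(x_k)|$. Assumptions 1 and 3 give $\mathbb E[\nu_k^2\mid\mathcal F_{k-1}]\le C(1+\Phi_k)/m_k$, with $C$ deterministic.

Let $\mathcal E_k$ be the event that $\|\nabla^2F_k-\nabla^2F\|>\ell/4$ somewhere in the ball of radius $\ell^{-1/2}$ about $x_k$. The Hessians are uniformly Lipschitz. Chebyshev's inequality on a net of fixed size therefore gives $\mathbb P(\mathcal E_k\mid\mathcal F_{k-1})\le C/m_k$.

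By Taylor's theorem, $F-F_k$ increases along $s_k$ by at most
$$\nu_k|s_k|+\frac\ell8|s_k|^2+\frac L{2\ell}\mathbf 1_{\mathcal E_k}\le\frac\ell4|s_k|^2+W_k,\qquad W_k=\frac{2\nu_k^2}\ell+\frac L{2\ell}\mathbf 1_{\mathcal E_k}.$$
With (5), this gives
$$\Phi_{k+1}\le\Phi_k-\frac{\eta_k^2}{4(1+\eta_k)}+W_k.$$
Taking expectations shows that $\mathbb E\Phi_k$ is bounded and that $\sum\mathbb EW_k<\infty$. Hence, almost surely, $\Phi_k$ converges and $\sum(\eta_k^2+\nu_k^2)<\infty$. Since $\ell|x_k|\le|g_k|+\nu_k$, (4) yields
$$\sum_k|x_k|^2\cos^2\theta_k<\infty.\tag{A.1}$$

**The potential.** Let $\psi(B)=\operatorname{tr}B-\log\det B-n\ge0$. For $A\succ0$, a unit vector $u$ and $q=u^TAu$, put
$$\varphi(A,u)=\frac{|Au|^2}q-1-\log q=(q-1-\log q)+\frac{|Au-qu|^2}q.$$
At a BFGS step, $y_k=J_ks_k$ with $J_k=\int_0^1\nabla^2F_k(x_k+ts_k)\,dt$. The trace and determinant formulas for the update (Byrd & Nocedal, 1989) read
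$$\psi(B_{k+1})=\psi(B_k)+\varphi(J_k,u_k)-\varphi(B_k,u_k).\tag{A.2}$$
Here $\varphi(J_k,u_k)\le C\|J_k-I\|^2$, which is bounded. Also, with $q=u_k^TB_ku_k$,
$$\varphi(B_k,u_k)=\frac{q}{\cos^2\theta_k}-1-\log q\ge-\log\cos^2\theta_k\ge1-\cos^2\theta_k.$$

**Convergence.** We claim that $\limsup\cos\theta_k>0$. This is clear if there are infinitely many null or fallback steps. Otherwise, (A.2) gives $-\sum_{j\le k}\log\cos^2\theta_j=O(k)$, which proves the claim. By (A.1), $\liminf|x_k|=0$. Since $\Phi_k$ converges, $x_k\to0$, and so $g_k\to0$.

By (4) and the Lipschitz property of the Hessians, the step $s$ in line 2 satisfies
$$\frac{\nabla F_k(x_k+s)^Ts}{g_k^Ts}=O(|g_k|).$$
A fallback step requires this ratio to exceed $\beta$. This proves (ii).

**Summability.** Let $S_k=\sum_{j\le k}|x_j|^2$. We have $\|J_k-I\|\le\Delta_k+C(|x_k|+|x_{k+1}|)$ and $\sum\Delta_k^2<\infty$. So (A.2) gives $\sum_{j\le k}(1-\cos^2\theta_j)\le C(1+S_k)$. Combining this with (A.1), for every $K$ there is a finite $C_K$ such that
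$$S_k\le C_K+C(1+S_k)\sup_{j\ge K}|x_j|^2\quad\text{for all }k.$$
Taking $K$ large proves (i).

Now $\sum\varphi(J_k,u_k)<\infty$, where the sum is over BFGS steps. By (A.2), $\psi(B_k)$ is bounded, which proves (iii), and $\varphi(B_k,u_k)\to0$ along BFGS steps. The second form of $\varphi$ gives $(B_k-I)u_k\to0$. Since $E_kg_k=(I-B_k)H_kg_k$, (iv) follows. □

## B. Convergence up to the Sampling Error

Put $\chi_k=\Delta_k+|x_k|+|z_k|$. Then $|g_k|+|x_{k+1}|=O(|x_k|+|z_k|)$, and each of $\eta_k$, $\|G_k-I\|$ and $\|J_k-I\|$ is $O(\chi_k)$. Taylor's theorem, (4), the update formula and Lemma A.1 give, for large $k$,
$$\begin{aligned}g_k&=x_k-z_k+O(\chi_k|x_k|),\\ s_k&=-(u_k^Tg_k)u_k+O(\chi_k|g_k|),\\ E_{k+1}&=P_kE_kP_k+O(\chi_k).\end{aligned}\tag{B.1}$$

*Proof of Theorem 5.1.* Fix a large $k$. Since $2\Delta_j|x_k|\le\Delta_j^2+|x_k|^2$, it suffices to prove that
$$|x_{k+n}|=O(\varepsilon),\qquad\text{where }\varepsilon=|x_k|^2+\max_{k\le j<k+n}\big(|z_j|+\Delta_j|x_k|\big).\tag{B.2}$$
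Throughout the window $k\le j<k+n$, we have $|x_j|+|g_j|=O(|x_k|+\max_i|z_i|)$, with the maximum over the same window. Hence $\chi_j(|x_j|+|g_j|)=O(\varepsilon)$, and (B.1) becomes
$$g_j=x_j+O(\varepsilon),\qquad x_{j+1}=P_jx_j+O(\varepsilon).$$
In particular $|x_{j+1}|\le|x_j|+O(\varepsilon)$. A null step in the window would thus give (B.2) at once, so assume there is none.

We show by induction on $j\le k+n$ that
$$u_i^Tx_j=O(\varepsilon)\quad\text{and}\quad|x_j|\,|E_ju_i|=O(\varepsilon)\qquad(k\le i<j).\tag{B.3}$$
This is vacuous for $j=k$. If it holds for some $j<k+n$, then
$$|H_jg_j|\,|u_i^Tu_j|=|u_i^Tg_j+(E_ju_i)^Tg_j|=O(\varepsilon).$$
Since $B_j$ is bounded, it follows that
$$|x_j|\,|u_i^Tu_j|=O(\varepsilon)\qquad(k\le i<j).\tag{B.4}$$
For $i<j$ we have
$$u_i^Tx_{j+1}=u_i^Tx_j-(u_i^Tu_j)(u_j^Tx_j)+O(\varepsilon),$$
$$|E_{j+1}u_i|\le|E_ju_i|+\|E_j\|\,|u_i^Tu_j|+O(\chi_j).$$
For $i=j$ we have $u_j^Tx_{j+1}=O(\varepsilon)$ and $|E_{j+1}u_j|=O(\chi_j)$. These estimates give (B.3) for $j+1$.

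If $|u_i^Tu_j|\ge1/(2n)$ for some $i<j$ in the window, then (B.4) gives $|x_j|=O(\varepsilon)$, and (B.2) follows. Otherwise the Gram matrix of these $n$ directions is at least $I/2$. Then $|x_{k+n}|^2\le2\sum_i(u_i^Tx_{k+n})^2=O(\varepsilon^2)$ by (B.3). □

*Proof of Corollary 5.2.* (a) If $\Sigma=0$, then $z_j=0$, and (B.2) gives $|x_{k+n}|=o(|x_k|)$, which suffices.

Now let $\Sigma\ne0$, and put $q=\limsup m_k^{-1/(2k)}$. For any $c>q$, (2) and (B.2) give $|x_{k+n}|\le\frac12c^n|x_k|+O(c^k)$ for large $k$. Hence $|x_k|=O(c^k)$.

Conversely, (4) and Lemma A.1(iii) give $|g_k|=O(|s_k|)$, so
$$|z_k|\le|g_k|+L|x_k|=O(|x_k|+|x_{k+1}|).$$
The events $\{|z_k|\ge m_k^{-1/2}\}$ are independent. By the central limit theorem, their probabilities have a positive lower limit. So infinitely many of them occur along a fixed subsequence on which $m_k^{-1/(2k)}\to q$. This gives $\limsup|x_k|^{1/k}\ge q$.

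(b) Let $\varepsilon_k=k/\sqrt{m_k}$. The hypotheses give $\varepsilon_k^2=o(\varepsilon_{k+n})$ and $\log(1/\varepsilon_k)=o(2^{k/n})$. By Theorem 5.1 and (2), a suitable constant multiple $b_k$ of $|x_k|$ satisfies
$$b_{k+n}\le\max\{b_k^2,C\varepsilon_k\}$$
for large $k$. Fix a residue class modulo $n$. If $b_{k+n}>C\varepsilon_k$ for all large $k$ in this class, then $b_k\le\exp(-c2^{k/n})$ there for some $c>0$. This contradicts the bound on $\log(1/\varepsilon_k)$. So $b_{k+n}\le C\varepsilon_k$ for arbitrarily large $k$ in the class. The inequality then persists, because $C^2\varepsilon_k^2\le C\varepsilon_{k+n}$ for large $k$. □

## C. Proof of Theorem 5.3

Let $\rho_k=\sqrt{m_k/m_{k-1}}$. Since $\rho_k\to\infty$, we have $\bar a\ge0$. Fix $a>\bar a$, so that $\rho_{k+1}\le e^a\rho_k$ for large $k$.

We write $\mathfrak n_k$ for any quantity whose norm is almost surely $O(e^{-Ck})$ for every $C$. Since $\rho_k\le e^{O(k)}$ and $m_k^{1/k}\to\infty$, Corollary 5.2(b) applies. It shows that $\chi_k=\mathfrak n_k$ and $\sqrt{m_k}(|x_k|+|g_k|)\le e^{O(k)}$.

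Introduce the rescaled variables
$$w_k=\sqrt{m_k}\,z_k,\qquad X_k=\sqrt{m_{k-1}}\,x_k,\qquad\gamma_k=\sqrt{m_{k-1}}\,g_k,$$
$$v_k=w_{k-1}-w_k/\rho_k,\qquad r_k=\rho_kP_k\gamma_k,\qquad\Gamma_k=\rho_k\|E_k\|.$$
The $w_k$ are independent, have covariance $\Xi$, and converge in law to $N(0,\Xi)$. Since $P_kH_k\gamma_k=0$,
$$r_k=-\rho_kP_kE_k\gamma_k,\qquad|r_k|\le\Gamma_k|\gamma_k|.\tag{C.1}$$
The relations (B.1) become
$$\begin{aligned}\gamma_k&=X_k-w_k/\rho_k+\mathfrak n_k,&X_{k+1}&=w_k+r_k+\mathfrak n_k,\\ \gamma_{k+1}&=v_{k+1}+r_k+\mathfrak n_k,\qquad&E_{k+1}&=P_kE_kP_k+\mathfrak n_k.\end{aligned}\tag{C.2}$$
Finally, $|x_k^*|\le|z_k|/\ell$, and expanding $\nabla F_k(x_k^*)=0$ gives $\sqrt{m_k}\,x_k^*=w_k+\mathfrak n_k$. Thus $R_k=|r_k|+\mathfrak n_k$.

### C.1. A Determinant Bound

The next proof telescopes a determinant, in the manner of Lai & Wei (1982), along a product of projections.

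**Lemma C.1.** *Almost surely, $\sum_{j\le k}\log^+|\gamma_j|=O(k)$.*

*Proof.* Fix a large $k$, and put $A_k=I$ and $A_{j+1}=P_jA_j$. By (C.2), $E_j=A_jE_kA_j^T+\mathfrak n_k$ uniformly for $k\le j\le2k$. Hence, for $k<j\le2k$,
$$H_j\gamma_j=v_j+r_{j-1}+E_j\gamma_j+\mathfrak n_k=v_j+A_jb_j+\mathfrak n_k,$$
where
$$b_j=E_k\big(A_j^T\gamma_j-\rho_{j-1}A_{j-1}^T\gamma_{j-1}\big),\qquad|b_j|\le e^{Ck}.$$
Put $\tau=e^{-2Ck}$ and $D_j=\det(\tau I+A_j^TA_j)$, so that $\tau^n\le D_j\le2^n$. At a null step, $D_{j+1}=D_j$ and $\gamma_j=0$. At any other step, $A_{j+1}^TA_{j+1}=A_j^TA_j-A_j^Tu_ju_j^TA_j$, and therefore
$$\frac{D_{j+1}}{D_j}=1-u_j^TA_j(\tau I+A_j^TA_j)^{-1}A_j^Tu_j=\min_b\big\{|u_j-A_jb|^2+\tau|b|^2\big\}.$$
The choices $b=0$ and $b=-b_j/|H_j\gamma_j|$ bound this ratio by $\min\{1,(|v_j|+2)^2/|H_j\gamma_j|^2\}$. Multiplying over $j$ gives
$$\sum_{k<j\le2k}\log^+\frac{|H_j\gamma_j|}{|v_j|+2}\le n(Ck+1).$$
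The matrices $B_j$ are bounded, and $\sum_{j\le2k}|v_j|=O(k)$ by the strong law applied to $|w_j|$. Summing over dyadic $k$ completes the proof. □

By (C.2), the same bound holds for $X_j$ and $r_j$. This proves Theorem 5.3(a).

### C.2. Recurrence

For the rest of Section C we assume that $\Xi\succ0$.

**Lemma C.2.** *Almost surely, $\liminf(\Gamma_k+|X_k|)<\infty$.*

*Proof.* Let $\lambda_k(g)=g^TH_kg/|H_kg|^2$ and $b_k=\sqrt{m_k}\,x_k$. Put $p_k=b_k-\lambda_k(b_k)H_kb_k$, with $p_k=0$ if $b_k=0$. Choose an $\mathcal F_{k-1}$-measurable unit vector $\omega_k$ orthogonal to the $n-1$ vectors $x_{k-n+2},\dots,x_k$. Given $\delta\in(0,1)$, call $k$ *regular* if
$$|w_k|\le1/\delta,\qquad|\omega_k^Tw_k|\ge\delta,\qquad|\omega_k^T(p_k+H_kw_k)|\ge\delta|H_k\omega_k|.$$
By weak convergence and compactness, the probability that $w_k$ lies in a slab of width $2\delta$ is at most $C\delta+o(1)$, uniformly over slabs. Since $p_k$, $H_k$ and $\omega_k$ are $\mathcal F_{k-1}$-measurable, $k$ is irregular with conditional probability at most $C\delta+o(1)$, for a deterministic $C$. By the strong law for bounded martingale differences, the irregular indices have upper density at most $C\delta$. Fix $\delta$ so that this is less than $1/(4n+8)$.

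**Step 1.** We claim that there is a random $c>0$ with $|\omega_k^TX_{k+1}|\ge c$ for all large regular $k$.

Suppose not. Take a sequence of regular indices along which $\omega_k^TX_{k+1}\to0$, and along which $|b_k|$ either is bounded or tends to infinity. Write $\hat g_k=\sqrt{m_k}\,g_k=b_k-w_k+\mathfrak n_k$.

If $b_k$ is bounded, then $r_k\to0$ by (C.1) and Lemma A.1(iv). So $X_{k+1}=w_k+o(1)$, which contradicts regularity.

If $|b_k|\to\infty$, we use $\lambda_k(g)-1=-g^TH_kE_kg/|H_kg|^2$. Since $H_kE_k$ is symmetric, this gives
$$|\lambda_k(g)-1|+|g|\,|\nabla\lambda_k(g)|=O(|E_kg|/|g|).$$
The segment from $\hat g_k$ to $b_k$ has bounded length. By Lemma A.1(iv), the right side tends to zero uniformly on it. By (B.1), $X_{k+1}=b_k-\lambda_k(\hat g_k)H_k\hat g_k+\mathfrak n_k$, so
$$X_{k+1}-p_k-H_kw_k=\big(\lambda_k(b_k)-\lambda_k(\hat g_k)\big)H_kb_k+\big(\lambda_k(\hat g_k)-1\big)H_kw_k+\mathfrak n_k\to0.$$
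This again contradicts regularity, and the claim follows.

**Step 2.** By Lemma C.1, there is a random $K$ such that the indices with $|X_j|>K$ have upper density less than $1/(4n+8)$. So there are infinitely many $k$ for which every $j\in[k-1,k+n]$ is regular and has $|X_j|\le K$. Let $k\to\infty$ along these values, and let $k\le j<k+n$.

By Step 1, $X_j$ is at distance at least $c$ from the span of $X_k,\dots,X_{j-1}$. Also $\gamma_j=X_j+o(1)$, and
$$\sqrt{m_{j-1}}\,s_j=X_{j+1}/\rho_j-X_j=-X_j+o(1).$$
So these steps are not null, and the matrix $[u_k,\dots,u_{k+n-1}]$ has a bounded inverse.

By (C.2), $r_j$ is bounded, so $\gamma_j=(u_j^T\gamma_j)u_j+O(1/\rho_j)$. The coefficient $u_j^T\gamma_j$ is bounded away from zero. Applying $P_jH_j$, which annihilates $\gamma_j$, gives $|P_jE_ju_j|=O(1/\rho_j)$. Therefore
$$E_{j+1}=P_jE_j+O(1/\rho_j),\qquad E_{j+1}u_j=\mathfrak n_j.$$
Since $\rho_{k+n}\le e^{an}\rho_j$, it follows that $|E_{k+n}u_j|=O(1/\rho_{k+n})$ for each of the $n$ directions. Thus $\Gamma_{k+n}=O(1)$, while $|X_{k+n}|\le K$. □

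**Lemma C.3.** *For each $\varepsilon>0$, almost surely there are infinitely many $k$ with $\Gamma_k\le\varepsilon$ and $|X_k|\le2$.*

*Proof.* By Lemma C.2, it suffices to fix an integer $K$ and work on the event that $\mathcal A_k=\{\Gamma_k+|X_k|\le K\}$ occurs infinitely often. Let $f_1,\dots,f_n$ be an orthonormal basis. For a constant $M\ge2$, let $\mathcal B_k$ be the event
$$|w_{k+i-1}-M^if_i|\le1\quad(1\le i\le n),\qquad|w_j|\le1\quad(k+n\le j\le k+2n).$$
Its probability has a positive limit. By Lemma 3.2, $\mathcal A_k\cap\mathcal B_k$ occurs infinitely often. Consider such $k$, sufficiently large. In the rest of this proof, implied constants depend only on $n$, $a$ and $K$.

For $k\le j\le k+2n$, (C.1) and (C.2) give
$$\Gamma_{j+1}\le e^a\Gamma_j+o(1),\qquad|X_{j+1}-w_j|\le\Gamma_j|X_j|+o(1).\tag{C.3}$$
Hence $\Gamma_j=O(1)$ on this range, and by induction
$$X_{k+i}=M^if_i+O(M^{i-1})\quad(1\le i\le n),\qquad|X_{k+n+1}|=O(M^n).$$
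Since $E_j=o(1)$ and $\gamma_j=X_j+o(1)$, we get $u_{k+i}=-f_i+O(1/M)$. Because $\Pi(f_n)\cdots\Pi(f_1)=0$, it follows that $\|P_{k+n}\cdots P_{k+1}\|=O(1/M)$. Thus $\Gamma_j=O(M^{-2})$ for $k+n<j\le k+2n+1$.

Applying (C.3) to the last $n$ steps gives $|X_{k+2n+1}|\le1+O(1/M)$. If $M$ is large enough in terms of $n,a,K,\varepsilon$, the index $k+2n+1$ has both required properties. □

### C.3. Proof of Theorem 5.3(b)

Take $\bar a<a<a'<a''<\Lambda$.

**An event on which the projections contract.** For an integer $T$ and $\kappa,\delta\in(0,1)$, define
$$h_\delta(t_1,\dots,t_T)=\sup_{|t_i'-t_i|<\delta}\ \log\max\big\{\|\Pi(t_T')\cdots\Pi(t_1')\|^2,\ \kappa\big\}.$$
This function is lower semicontinuous and takes values in $[\log\kappa,0]$. By (3) and monotone convergence, we can choose $T$, then $\kappa$, then $\delta$, so that $\mathbb Eh_{2\delta}(Z_1,\dots,Z_T)<-a''T$.

The vector $(v_{j+1},\dots,v_{j+T})$ converges in law to $(Z_1,\dots,Z_T)$. By Skorokhod's representation and Fatou's lemma, for all large $k$ and all $b\ge0$, the variable
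$$h_{k,b}=h_\delta(v_{k+bT+1},\dots,v_{k+bT+T})$$
has mean less than $-a''T$.

For $D\ge1$, let $\mathcal B_k$ be the event
$$\sum_{b<i}h_{k,b}\le D-a'Ti\quad\text{for all }i\ge0,\qquad|w_j|\le D(j-k+1)\quad\text{for all }j\ge k.$$
It depends only on $w_k,w_{k+1},\dots$. The $h_{k,b}$ with $b$ of a given parity are independent. By Hoeffding's inequality for each parity, the $i$-th inequality of the first family fails with probability at most $2e^{-c(D+i)}$. By Chebyshev's inequality, the second family fails with probability $O(D^{-2})$. Fix $D$ so that $\mathbb P(\mathcal B_k)\ge1/2$ for all large $k$.

Put $C_1=2e^{D+a'T}$, and choose $\varepsilon>0$ such that
$$3DC_1\varepsilon\,(i+1)e^{-(a'-a)i}\le\delta/3\quad\text{for all }i\ge0.\tag{C.4}$$
By Lemmas C.3 and 3.2, there are almost surely arbitrarily large $k$ for which $\Gamma_k\le\varepsilon$, $|X_k|\le2$, and $\mathcal B_k$ occurs.

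**Induction.** We show that if such a $k$ is large enough, then for all $j\ge k$,
$$\rho_k\|E_j\|\le C_1\varepsilon e^{-a'(j-k)},\qquad|\gamma_j|\le3D(j-k+1),\qquad|H_j\gamma_j-v_j|<\delta,\tag{C.5}$$
where the third inequality is required only for $j>k$. The case $j=k$ follows from (C.2).

Suppose that (C.5) holds up to $j$. The indices $k+1,\dots,j$ contain $i=\lfloor(j-k)/T\rfloor$ complete blocks of length $T$. Since $P_l=\Pi(H_l\gamma_l)$, the product of the projections in block $b$ has squared norm at most $e^{h_{k,b}}$. The remaining projections have norm at most one. Unrolling the recursion for $E_l$ block by block, and using $e^{h_{k,b}}\ge\kappa$, we get
$$\|E_{j+1}\|\le\exp\Big(\sum_{b<i}h_{k,b}\Big)\Big(\|E_k\|+\sum_{l\ge k}\kappa^{-(l-k)}\|E_{l+1}-P_lE_lP_l\|\Big).$$
The last sum is $\mathfrak n_k$ and does not depend on $j$. It is therefore at most $\varepsilon/\rho_k$ for large $k$. Since $Ti\ge j+1-k-T$, the first inequality of (C.5) holds at $j+1$.

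Consequently $\Gamma_l\le C_1\varepsilon e^{-(a'-a)(l-k)}$ for $k\le l\le j+1$. By (C.1) and (C.4), $|r_j|\le\delta/3$. Then (C.2) gives
$$|\gamma_{j+1}|\le|v_{j+1}|+1\le3D(j-k+2).$$
Using (C.4) again, $|E_{j+1}\gamma_{j+1}|\le\Gamma_{j+1}|\gamma_{j+1}|\le\delta/3$. Hence
$$|H_{j+1}\gamma_{j+1}-v_{j+1}|\le2\delta/3+\mathfrak n_j<\delta.$$
This completes the induction.

**Conclusion.** By (C.5) and (C.1), $\|E_j\|=O(e^{-a'j})$ and $R_j=O(je^{-(a'-a)j})$. Letting $a\downarrow\bar a$ and $a'\uparrow\Lambda$ along sequences gives the two rates. Finally, $X_{k+1}-w_k\to0$ and $N_k/m_k\to1$, so $\sqrt{N_k}\,x_{k+1}$ converges in law to $N(0,\Xi)$. In the original coordinates the covariance is $G^{-1}\Sigma G^{-1}$. □

## D. Sharpness of the Threshold

We use the following form of the inequality of Carbery & Wright (2001). If $p$ is a nonzero polynomial of degree at most four and $Y$ is a standard Gaussian vector, then
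$$\mathbb P\big(|p(Y)|\le t\,(\mathbb Ep(Y)^2)^{1/2}\big)\le Ct^{1/4}.$$

**Lemma D.1.** *Let $n\ge2$, $u=Z_1/|Z_1|$ and $P=\Pi(u)$. The following hold uniformly over symmetric $S$ with $\|S\|=1$.*

*(a) $\mathbb P(|v^TPSPv|\le t)\le Ct^{1/4}$ for every unit vector $v$.*

*(b) If $S$ is singular, then $\mathbb P(|PSu|\le t)\le Ct^{1/2}$.*

*(c) For each $\varepsilon>0$ there are $\vartheta,C>0$ such that $\mathbb E\|Q_kSQ_k^T\|^{-\vartheta}\le Ce^{\vartheta(\Lambda+\varepsilon)k}$ for all $k$.*

*Proof.* As functions of $u$, both $v^TPSPv$ and $|PSu|^2$ are restrictions to the sphere of homogeneous quartics $p$. The first is not identically zero, because $Pv$ can point in any direction that makes an acute angle with $v$. For singular $S$, the second equals $1/4$ at the normalized sum of a unit null vector and a unit eigenvector with eigenvalue $\pm1$. By compactness, $\mathbb Ep(Y)^2$ is bounded below on each family. Since $|Y|$ and $Y/|Y|$ are independent,
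$$\mathbb P(|Y|\le1)\,\mathbb P\big(|p(Y/|Y|)|\le t\big)\le\mathbb P(|p(Y)|\le t)\le Ct^{1/4}.$$
The law of $u$ has a bounded density on the sphere, so (a) and (b) follow.

For (c), let $U=-\log\|Q_TSQ_T^T\|\ge0$. Write $Q_T=AP$, and let $v$ be a top right singular vector of $A$. It is independent of $P$, and
$$\|Q_TSQ_T^T\|\ge\|A\|^2\,|v^TPSPv|.$$
So (3) and (a) give $\mathbb EU\le\Lambda T+C$. Fix $T$ so that this is at most $(\Lambda+\varepsilon/2)T$.

Applying (a) at each of the $T$ steps, with $v$ a dominant eigenvector of the current matrix, gives $\mathbb Ee^{U/8}\le C^T$. Hence, for small $\vartheta$,
$$\mathbb Ee^{\vartheta U}\le1+\vartheta(\Lambda+\varepsilon/2)T+C_T\vartheta^2\le e^{\vartheta(\Lambda+\varepsilon)T}.$$
This bound is uniform in $S$, so it can be iterated over blocks of length $T$. □

*Proof of Theorem 5.4.* Fix $\varepsilon>0$ such that $\rho_k=\sqrt{m_k/m_{k-1}}\ge e^{(\Lambda+3\varepsilon)k}$ for large $k$.

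In this example $x_k^*=z_k\sim N(0,\Xi/m_k)$ and $g_k=x_k-z_k$. Each BFGS step gives $E_{k+1}=P_kE_kP_k$ exactly. So $\|E_k\|$ is nonincreasing, and the eigenvalues of $H_k$ stay in the convex hull of $1$ and the eigenvalues of $H_0$. By Fubini's theorem, it suffices to treat a random $x_0\sim N(0,\Xi)$ that is independent of the samples.

**Conditional law of the directions.** We use Helmert's decomposition of a Gaussian sample. Put $z_{-1}=x_0$, $m_{-1}=1$, and
$$M_k=\sum_{j=-1}^km_j,\qquad\bar z_k=\frac1{M_k}\sum_{j=-1}^km_jz_j,\qquad\mathcal G_k=\sigma(z_{j-1}-z_j:0\le j\le k).$$
We have $g_0=z_{-1}-z_0$ and $g_{k+1}=g_k+s_k+z_k-z_{k+1}$. Moreover, $(s_k,H_{k+1})$ is a function of $(g_k,H_k)$. Hence $g_k$, $H_{k+1}$ and $x_{k+1}-\bar z_k$ are $\mathcal G_k$-measurable.

The Gaussian vector $\bar z_k$ is uncorrelated with the differences that generate $\mathcal G_k$, so it is independent of $\mathcal G_k$. Therefore, given $\mathcal G_{k-1}$,
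$$\frac{g_k}{\sigma_k}\sim N(\mu_k,\Xi),\qquad\sigma_k^2=\frac1{M_{k-1}}+\frac1{m_k},\qquad\mu_k=\frac{x_k-\bar z_{k-1}}{\sigma_k}.$$
Here $m_{k-1}\sigma_k^2\to1$. Also $m_k\,\mathbb E|z_k-\bar z_k|^2=(M_{k-1}/M_k)\operatorname{tr}\Xi$ is summable. Thus, almost surely,
$$|\mu_k|\le2R_{k-1}+o(1).\tag{D.1}$$

Let $\phi$ be the density of $N(H\mu,H\Xi H)$. The direction of such a vector has density $\int_0^\infty\phi(tu)t^{n-1}dt$ on the sphere. This is positive and smooth in $(u,\mu,H)$, and it is $O((1+|\mu|)^{n-1})$ for $H$ in a compact set of positive definite matrices. It follows that, for a deterministic $C_0$, the conditional law of $u_k$ given $\mathcal G_{k-1}$ has density at most
$$e^{C_0l_k},\qquad\text{where }l_k=\log(1+|\mu_k|)+\|E_k\|,\tag{D.2}$$
with respect to the law of $Z_1/|Z_1|$. In particular, by Lemma D.1(a), almost surely $E_k\ne0$ for every $k$.

**A lower bound on $\|E_k\|$.** Fix $K$, and put $\hat E_k=P_{k-1}\cdots P_KE_KP_K\cdots P_{k-1}$. Integrate out $u_{k-1},\dots,u_K$ in turn, using (D.2). Lemma D.1(c) then gives
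$$\mathbb E\Big[\Big(\frac{\|E_K\|}{\|\hat E_k\|}\Big)^{\vartheta}\exp\Big(-C_0\sum_{K\le j<k}l_j\Big)\Big]\le Ce^{\vartheta(\Lambda+\varepsilon)k}.$$
By Lemma A.1(ii), almost surely there is a $K$ with $\hat E_k=E_k$ for all $k\ge K$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, for all large $k$,
$$-\log\|E_k\|\le(\Lambda+2\varepsilon)k+\frac{C_0}\vartheta\sum_{j<k}l_j.\tag{D.3}$$

**An upper bound on $\|E_k\|$.** For large $k$, steps $k-1$ and $k$ are BFGS steps. Then $(B_k-I)u_{k-1}=0$, so $B_k-I$ is singular, and
$$R_k=\sqrt{m_k}\,|g_k+s_k|\ge\sqrt{m_k}\,|P_kg_k|=\sqrt{m_k}\,|H_kg_k|\,|P_k(B_k-I)u_k|.$$
Given $\mathcal G_{k-1}$, the event $|g_k|\le\sigma_kk^{-2}$ has probability at most $Ck^{-2}$. When $B_k-I$ is singular, (D.2) and Lemma D.1(b) give the same bound for the event
$$|P_k(B_k-I)u_k|\le k^{-4}e^{-2C_0l_k}\|B_k-I\|.$$
The norms $\|B_k-I\|$ and $\|E_k\|$ are comparable. So, almost surely, for all large $k$,
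$$\|E_k\|\le Ck^6e^{2C_0l_k}R_k/\rho_k.\tag{D.4}$$

**Conclusion.** Suppose that $\sum_{j\le k}\log(1+R_j)=o(k)$ along some subsequence. By (D.1) and (D.4), along this subsequence
$$-\log\|E_k\|\ge(\Lambda+3\varepsilon)k-o(k).$$
By monotonicity, $\|E_j\|\to0$ along the full sequence. Together with (D.1), this gives $\sum_{j<k}l_j=o(k)$ along the subsequence. The last display then contradicts (D.3). □
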